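\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of Exact Matrix Completion with Empirically Learned Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jo showed that weighted nuclear norm minimization exactly recovers a low rank matrix from non-uniform samples when the weights are learned from an empirical sampling distribution. That proof is a reduction to a theorem of Chen, Bhojanapalli, Sanghavi and Ward, which rests on a dual certificate and four concentration lemmas. In this article we give a short proof of the entire result, including the recovery theorem. The only theorem we import is the matrix Bernstein inequality. One halving lemma replaces the four concentration lemmas, and no isometry on the tangent space is needed. The proof also removes a lower bound on the sampling probabilities and needs fewer samples to learn the weights.
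\end{abstract}

\section{Introduction}

Matrix completion asks for a low rank matrix $M$ given a random subset of its entries. If the subset is uniform and $M$ is incoherent, nuclear norm minimization recovers $M$ exactly \cite{CR,Gross,Recht,Chen}. If some rows and columns are sampled more often than others, it helps to reweight them in the nuclear norm \cite{SS,FSSS}. Jo \cite[Theorems 2.4 and 2.5]{Jo} proved two exact recovery guarantees for weights that are learned from data. The existing proof has two layers:
\begin{itemize}
\item Two estimation lemmas in \cite{Jo} compare the empirical and true sampling distributions. They reduce both guarantees to a theorem for fixed weights \cite[Theorem 7]{CBSW}.
\item Nearly all of the difficulty lies in that theorem. It is proved in \cite{CBSW} by building an approximate dual certificate. The analysis needs four concentration lemmas: a near-isometry of the sampling operator on the tangent space, a spectral norm bound, and bounds for the projected sampling operator in weighted $\ell_{\infty,2}$ and $\ell_\infty$ norms. A further argument absorbs the error in the certificate, using the near-isometry and a lower bound $p_{ij}\ge n^{-10}$ on the sampling probabilities.
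\end{itemize}
Later work has improved the sampling rate. For uniform sampling, one logarithmic factor was reduced in \cite{DC} and removed in \cite{Hariri,Yan}, and \cite{Hariri2} carries the improvement over to a product law designed from the leverage scores. These proofs keep the certificate and the tangent space estimate, and add leave-one-out, trace moment or U-statistic arguments.

Our aim is a simple proof at the rate stated in \cite{Jo}. We prove both layers, with the following changes:
\begin{enumerate}
\item We never prove concentration for a projected sampling operator. We bound only the sampling error $X$, the rows of $XV$ and the columns of $U^\top X$, where $U,V$ hold the singular vectors. All of these satisfy Bernstein's inequality with the same parameters. The $\ell_{\infty,2}$ and $\ell_\infty$ bounds then follow from the triangle inequality.
\item We dispense with the near-isometry. The iteration that is normally started from $UV^\top$ can equally be started from each scaled matrix unit. The resulting $n^2+1$ inequalities absorb one another's error terms. This gives optimality and uniqueness together, with no need for $p_{ij}\ge n^{-10}$.
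\item We estimate the sampling distribution only up to constant factors. One use of Markov's inequality then replaces both estimation lemmas. The number of samples required becomes linear, rather than quadratic, in the reciprocal of the smallest marginal probability.
\end{enumerate}

Several ingredients are due to others. The iteration over independent batches is Gross's golfing scheme \cite{Gross}, in the Bernoulli form of \cite{CLMW}. Tracking row and column norms along with entries is the idea of \cite{Chen}. Its weighted version, and the leverage score bound in Lemma \ref{leverage}, come from \cite{CBSW}. Estimates for the rows of $XV$ are familiar from leave-one-out analyses such as \cite{DC}, and the final subgradient inequality is standard \cite{CR}. The deductions in Sections 4.3 and 4.4 follow the plan of \cite{Jo}.

Section 2 states the results, Section 3 treats the empirical distribution, and Section 4 proves the recovery guarantees. We write $\|\cdot\|$ for the spectral norm of a matrix or the Euclidean norm of a vector, $\|\cdot\|_*$ for the nuclear norm, and $\ip XY=\sum_{i,j}X_{ij}Y_{ij}$. The symbols $\wedge$ and $\vee$ denote minimum and maximum.

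\section{Main Results}

Let $M$ be a real $n\times n$ matrix of rank $r\ge1$ and coherence $\mu_0\in[1,n/r]$. Thus every unit vector $x$ in the column space or row space of $M$ satisfies $x_i^2\le\mu_0r/n$ for all $i$. Put $k=\lfloor n/(\mu_0r)\rfloor$, and let $\sigma(x)$ be the sum of the $k$ smallest coordinates of a vector $x$.

The observed set $\Omega\subset[n]\times[n]$ contains each $(i,j)$ independently with probability $p_{ij}\in(0,1]$. For weights $R=\mathrm{diag}(R_1,\dots,R_n)$ and $C=\mathrm{diag}(C_1,\dots,C_n)$ we consider the program
\begin{equation}\label{program}
\min_{Y\in\mathbb{R}^{n\times n}}\|RYC\|_*\quad\text{subject to}\quad Y_{ij}=M_{ij}\ \text{ for }(i,j)\in\Omega.
\end{equation}
A zero weight removes a whole row or column from the objective, so we work with invertible weights. For these we define positive numbers $a_i,b_j$ by
\[
a_i^2=\frac{R_i^2}{\sigma(R_1^2,\dots,R_n^2)},\qquad b_j^2=\frac{C_j^2}{\sigma(C_1^2,\dots,C_n^2)}.
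\]
Our first statement is the theorem that \cite{Jo} quotes from \cite{CBSW}, without the hypothesis $p_{ij}\ge n^{-10}$. We prove it in full in Section 4.

\begin{theorem}\label{fixed}
Let $R,C$ be fixed invertible weights, and suppose that
\begin{equation}\label{fixedcond}
p_{ij}\ge4000\,(a_i^2+b_j^2)\log^2(2n)\quad\text{for all }i,j.
\end{equation}
Then $M$ is the unique optimum of \eqref{program} with probability at least $1-(2n)^{-10}$.
\end{theorem}

For learned weights we assume, as in \cite{Jo}, that $p_{ij}=p^r_ip^c_j$ with positive vectors $p^r,p^c$. Let $\pi^r,\pi^c$ be these vectors normalized to have sum one, and put
\[
P=\sum_{i,j}p_{ij},\qquad\rho_r=\min_i\pi^r_i,\qquad\rho_c=\min_j\pi^c_j,\qquad\rho=\rho_r\wedge\rho_c.
\]
Sampling takes place in two independent stages:
\begin{itemize}
\item Stage 1: We draw $m$ independent positions from the distribution $p_{ij}/P=\pi^r_i\pi^c_j$, without seeing any entry of $M$. Let $\hat p^r_i$ and $\hat p^c_j$ be the fractions of draws in row $i$ and in column $j$, and let $\hat p_{ij}=\hat p^r_i\hat p^c_j$.
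\item Stage 2: We draw $\Omega$ as above and observe $M$ on $\Omega$.
\end{itemize}
All that we need from the first stage is a crude Chernoff bound.

\begin{lemma}\label{estimation}
For every $L>0$ and $i\in[n]$, each of the inequalities
\[
\hat p^r_i\le2\pi^r_i+\frac Lm,\qquad\hat p^r_i\ge\frac58\pi^r_i-\frac Lm
\]
fails with probability at most $e^{-L}$. The same holds for columns.
\end{lemma}

Fix $c_0=80000$ and $\epsilon\in(0,1)$. The first guarantee applies to any rule for choosing the weights. Its hypothesis involves the random quantity $\hat p$, so we state it as an implication.

\begin{theorem}\label{general}
Let $\alpha>0$ and $m\ge\frac12(\alpha\rho)^{-1}\log(2n/\epsilon)$. Let $R,C$ be invertible weights that may depend on the stage one sample. With probability at least $(1-\epsilon)(1-(2n)^{-10})$ the following holds: if
\begin{equation}\label{generalcond}
\hat p_{ij}\ge\frac{(1+\alpha)^2}{P}\,c_0\,(a_i^2+b_j^2)\log^2(2n)\quad\text{for all }i,j,
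\end{equation}
then $M$ is the unique optimum of \eqref{program}.
\end{theorem}

The second guarantee concerns an explicit choice of weights.

\begin{theorem}\label{specific}
Let $m\ge2\rho^{-1}\log(4n/\epsilon)$, and set
\[
R_i=\sqrt{\hat p^r_i\,\sigma(\hat p^c)/n},\qquad C_j=\sqrt{\hat p^c_j\,\sigma(\hat p^r)/n}.
\]
Suppose that
\begin{equation}\label{specificcond}
p^c_j\,\sigma(p^r)\ge2c_0\log^2(2n)\quad\text{and}\quad p^r_i\,\sigma(p^c)\ge2c_0\log^2(2n)\quad\text{for all }i,j.
\end{equation}
Then $M$ is the unique optimum of \eqref{program} with probability at least $(1-\epsilon)(1-(2n)^{-10})$.
\end{theorem}

\noindent\emph{Note:} We compare these statements with those of \cite{Jo}, where $c_0$ is an unspecified universal constant and the success probability is $(1-\epsilon)(1-5(2n)^{-10})$.\footnote{We read the expression $\alpha\rho_r\wedge\rho_c$ in \cite{Jo} as $\alpha\rho$, as the proofs there require. If it is read as $w=(\alpha\rho_r)\wedge\rho_c$, our theorems cover every $\alpha$. For the first, $w^2\le\alpha\rho_r\rho_c\le\alpha\rho$. For the second, $w^2\le n^{-2}\le\rho/4$, because $P\le n^2$ and \eqref{specificcond} makes every row and column sum of $(p_{ij})$ at least $4$.}
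\begin{itemize}
\item Theorem 2.4 of \cite{Jo} assumes \eqref{generalcond}, together with $p_{ij}\ge n^{-10}$, $0<\alpha<(\rho_r\vee\rho_c)^{-1}$ and $m=\frac12(\alpha\rho)^{-2}\log(2n/\epsilon)$. Since $\alpha\rho<1$, it is a special case of Theorem \ref{general}.
\item Theorem 2.5 of \cite{Jo} multiplies the right sides of \eqref{specificcond} by $(1+\alpha)^2/(1-\alpha)^2\ge1$ and takes $m=\frac12(\alpha\rho)^{-2}\log(4n/\epsilon)$. It is a special case of Theorem \ref{specific} whenever $\alpha\le\frac12\rho^{-1/2}$. Since $p_{ij}\le1$, condition \eqref{specificcond} forces $n\ge k\ge4$ and hence $\rho\le1/4$. So we cover every $\alpha<1$, which is the range in which the proof in \cite{Jo} applies (it divides an inequality by $1-\alpha$). The printed statement allows $\alpha$ up to $(\rho_r\vee\rho_c)^{-1}$, but Section 4.5 shows that it is already false at $\alpha=\rho^{-1/2}$.
\end{itemize}

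\section{Empirical Estimation}

\begin{proof}[Proof of Lemma \ref{estimation}]
The count $N=m\hat p^r_i$ is binomial with parameters $m$ and $\pi=\pi^r_i$, so
\[
\E e^{sN}=\big(1+\pi(e^s-1)\big)^m\le\exp\big(m\pi(e^s-1)\big).
\]
Since $e-1\le2$ and $1-e^{-1}\ge5/8$, the choices $s=\pm1$ show that $e^{N-2m\pi}$ and $e^{5m\pi/8-N}$ have mean at most one. By Markov's inequality, each exceeds $e^L$ with probability at most $e^{-L}$. The proof for columns is the same.
\end{proof}

\section{Matrix Completion Guarantees}

We prove Theorem \ref{fixed} in Sections 4.1 and 4.2, and then deduce the guarantees for learned weights. We use one external result.

\begin{theorem}[Matrix Bernstein inequality {\cite[Theorem 1.6]{Tropp}}]\label{bernstein}
Let $(S_l)$ be a finite family of independent, mean zero, random $d_1\times d_2$ matrices. Suppose that $\|S_l\|\le\beta$ almost surely, and that $\|\sum_l\E S_lS_l^\top\|\vee\|\sum_l\E S_l^\top S_l\|\le\nu$. Then for all $\theta>0$,
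\[
\Pr\Big[\Big\|\sum_lS_l\Big\|\ge\theta\Big]\le(d_1+d_2)\exp\Big(-\frac{\theta^2/2}{\nu+\beta\theta/3}\Big).
\]
\end{theorem}

\subsection{Leverage Scores and the Halving Lemma}

Fix invertible weights, and let $A=RMC$ have compact singular value decomposition $U\Sigma V^\top$. Write $u_i=U^\top e_i$ and $v_j=V^\top e_j$. For an $n\times n$ matrix $H$ put $H^\perp=(I-UU^\top)H(I-VV^\top)$.

\begin{lemma}\label{leverage}
We have $\|u_i\|\le a_i$ and $\|v_j\|\le b_j$ for all $i,j$.
\end{lemma}

\begin{proof}
Let $S$ index the $k$ smallest of the numbers $R_l^2$, and let $\tau$ be the largest of these $k$ numbers. A unit vector $x$ in the column space of $M$ has $x_l^2\le1/k$ for all $l$. Therefore
\[
\|Rx\|^2-\frac1k\sum_{l\in S}R_l^2=\sum_{l\in S}(\tau-R_l^2)\Big(\frac1k-x_l^2\Big)+\sum_{l\notin S}(R_l^2-\tau)x_l^2\ge0,
\]
and so $(Rx)_i^2\le R_i^2/k\le a_i^2\|Rx\|^2$. Every vector $y$ in the column space of $A$ is a multiple of such a vector $Rx$, and hence satisfies $|y_i|\le a_i\|y\|$. Taking $y=Uu_i$ gives $\|u_i\|\le a_i$. Transposing gives the bound on $v_j$.
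\end{proof}

Define
\[
\B=\big\{Z\in\mathbb{R}^{n\times n}:\ \|e_i^\top Z\|\le a_i,\ \ \|Ze_j\|\le b_j,\ \ |Z_{ij}|\le a_ib_j\ \text{ for all }i,j\big\}.
\]
The next lemma is the only concentration estimate needed for the second stage.

\begin{lemma}[Halving]\label{halving}
Let $K=1300\log(2n)$, and let $\Gamma$ contain each $(i,j)$ independently with probability $q_{ij}\ge K(a_i^2+b_j^2)$. Fix $Z\in\B$. With probability at least $1-(2n)^{-14}$ there is a matrix $Z'\in\B$, determined by $Z$ and $\Gamma$, such that every $H$ vanishing on $\Gamma$ satisfies
\begin{equation}\label{step}
|\ip ZH|\le\tfrac12|\ip{Z'}H|+\tfrac16\|H^\perp\|_*.
\end{equation}
\end{lemma}

\begin{proof}
The variables $\xi_{ij}=1-\mathbf 1_{(i,j)\in\Gamma}/q_{ij}$ are independent and have mean zero. Both $|\xi_{ij}|$ and $\E\xi_{ij}^2$ are at most $1/q_{ij}$. Let $X_{ij}=\xi_{ij}Z_{ij}$. We claim that, with the stated probability,
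\begin{equation}\label{small}
\|X\|\le\frac16,\qquad\|e_i^\top XV\|\le\frac{a_i}6,\qquad\|U^\top Xe_j\|\le\frac{b_j}6\qquad\text{for all }i,j.
\end{equation}
In each case Theorem \ref{bernstein} applies with $\beta=\nu=1/K$ and $d_1+d_2\le2n$:
\begin{itemize}
\item The terms of $X=\sum_{i,j}\xi_{ij}Z_{ij}e_ie_j^\top$ have norm at most $a_ib_j/q_{ij}\le1/K$. The two variance matrices are diagonal, with entries at most $\sum_jZ_{ij}^2/(Ka_i^2)\le1/K$ and $\sum_iZ_{ij}^2/(Kb_j^2)\le1/K$.
\item The terms of $a_i^{-1}e_i^\top XV=\sum_j\xi_{ij}Z_{ij}v_j^\top/a_i$ have norm at most $b_j^2/q_{ij}\le1/K$. Both variance matrices have norm at most $\sum_j(Z_{ij}^2/a_i^2)(b_j^2/q_{ij})\le1/K$. The case of $b_j^{-1}U^\top Xe_j$ is symmetric.
\end{itemize}
With $\theta=1/6$, a union bound shows that \eqref{small} fails with probability at most $(2n+1)\,2n\,e^{-K/76}\le(2n)^{-14}$.

Assume \eqref{small}, and put $Z'=2(X-X^\perp)$. Then
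\[
\tfrac12Z'=XVV^\top+UU^\top X(I-VV^\top).
\]
Row $i$ of this matrix has norm at most $\|e_i^\top XV\|+\|u_i\|\|X\|\le a_i/3$. By symmetry, column $j$ has norm at most $b_j/3$. Its $(i,j)$ entry is
\[
(e_i^\top XV)v_j+u_i^\top(U^\top Xe_j)-u_i^\top(U^\top XV)v_j,
\]
and each of these three terms has absolute value at most $a_ib_j/6$. Hence $Z'\in\B$.

Finally, $X$ agrees with $Z$ outside $\Gamma$. If $H$ vanishes on $\Gamma$, then
\[
\ip ZH=\ip XH=\tfrac12\ip{Z'}H+\ip X{H^\perp},
\]
and \eqref{step} follows from $\|X\|\le1/6$.
\end{proof}

\subsection{Proof of Theorem \ref{fixed}}

\begin{proof}
The weights are diagonal and invertible, so it suffices to show that $\|A+H\|_*>\|A\|_*$ for every nonzero $H$ vanishing on $\Omega$.

Let $t=\lceil\log_2(2n^2)\rceil\le3\log(2n)$, and define $q_{ij}\in(0,1]$ by $(1-q_{ij})^t=1-p_{ij}$. We may generate $\Omega$ as the union of independent sets $\Gamma_1,\dots,\Gamma_t$, each containing the positions $(i,j)$ independently with probabilities $q_{ij}$. Since $q_{ij}\ge p_{ij}/t$, condition \eqref{fixedcond} lets us apply Lemma \ref{halving} to each of these sets.

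Consider the family
\[
\F=\{UV^\top\}\cup\{a_ib_j\,e_ie_j^\top:\ i,j\in[n]\}.
\]
It lies in $\B$, by Lemma \ref{leverage} and because \eqref{fixedcond} forces $a_i,b_j\le1$. Starting from each $Z_0\in\F$, apply Lemma \ref{halving} to $Z_{s-1}$ and $\Gamma_s$ to obtain $Z_s\in\B$, for $s=1,\dots,t$. This is legitimate after conditioning on $\Gamma_1,\dots,\Gamma_{s-1}$, which determine $Z_{s-1}$. The probability that some application fails is at most $(n^2+1)\,t\,(2n)^{-14}\le(2n)^{-10}$. Assume that none fails.

Let $H\ne0$ vanish on $\Omega$, and put
\[
h=\max_{Z\in\F}|\ip ZH|>0.
\]
Every $Z\in\B$ satisfies $|\ip ZH|\le\sum_{i,j}a_ib_j|H_{ij}|\le n^2h$. Iterating \eqref{step} therefore gives, for each $Z_0\in\F$,
\[
|\ip{Z_0}H|\le2^{-t}|\ip{Z_t}H|+\tfrac13\|H^\perp\|_*\le\tfrac12h+\tfrac13\|H^\perp\|_*.
\]
Taking the maximum over $Z_0\in\F$, we get $\|H^\perp\|_*\ge\frac32h$.

Let $U_1\Sigma_1V_1^\top$ be a compact singular value decomposition of $H^\perp$. Since $U^\top U_1=0$ and $V^\top V_1=0$, the matrix $W=UV^\top+U_1V_1^\top$ has spectral norm one. Hence
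\[
\|A+H\|_*\ge\ip W{A+H}=\|A\|_*+\ip{UV^\top}H+\|H^\perp\|_*\ge\|A\|_*-h+\tfrac32h>\|A\|_*.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{general}}

\begin{proof}
Take $L=\log(2n/\epsilon)$, so that $L/m\le2\alpha\rho$. With probability at least $1-\epsilon$, all $2n$ upper bounds of Lemma \ref{estimation} hold. Then $\hat p^r_i\le2(1+\alpha)\pi^r_i$ and $\hat p^c_j\le2(1+\alpha)\pi^c_j$, so
\[
\hat p_{ij}\le4(1+\alpha)^2p_{ij}/P\quad\text{for all }i,j.
\]
For such a stage one outcome, \eqref{generalcond} implies \eqref{fixedcond}. Conditioning on the outcome fixes the weights and leaves the law of $\Omega$ unchanged, so Theorem \ref{fixed} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{specific}}

\begin{proof}
Take $L=\log(4n/\epsilon)$, so that $L/m\le\rho/2$. With probability at least $1-\epsilon$, all $4n$ bounds of Lemma \ref{estimation} hold. Then $\frac18\pi^r_i\le\hat p^r_i\le\frac52\pi^r_i$ for all $i$, and likewise for columns. In particular, the weights are invertible. Since $\sigma$ is monotone and positively homogeneous, \eqref{specificcond} gives
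\[
a_i^2=\frac{\hat p^r_i}{\sigma(\hat p^r)}\le\frac{20\,\pi^r_i}{\sigma(\pi^r)}=\frac{20\,p_{ij}}{p^c_j\,\sigma(p^r)}\le\frac{p_{ij}}{8000\log^2(2n)}.
\]
The same bound holds for $b_j^2$, and adding the two gives \eqref{fixedcond}. We again condition on the first stage and apply Theorem \ref{fixed}.
\end{proof}

\subsection{The Range of $\alpha$}

The proofs are now complete. We add an example showing that the restriction on $\alpha$ in the Note of Section 2 is necessary up to a factor of two.

Let $M$ be the all-ones matrix and $p^r_i=p^c_j=2^{-1/2}$, so that $k=n$ and $\rho=1/n$. Take $\alpha=\rho^{-1/2}=\sqrt n$, and choose $\epsilon\in[\frac14,\frac12]$ so that $m=\frac n2\log(4n/\epsilon)$ is an integer. For large $n$, all hypotheses of \cite[Theorem 2.5]{Jo} hold.

The number of rows missed in the first stage has mean $n(1-1/n)^m\to\infty$. Its variance is at most its mean, because $(1-2/n)^m\le(1-1/n)^{2m}$. By Chebyshev's inequality, some row is missed with probability tending to one. The first such row has weight zero, so the optimum of \eqref{program} can be unique only if that whole row lies in $\Omega$. This has probability $2^{-n}$. The probability of unique recovery therefore tends to zero. The example also shows that the bound on $m$ in Theorem \ref{specific} cannot be lowered by a factor of four.

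\section{Conclusion}

We have derived Jo's guarantees for learned weights, and the recovery theorem beneath them, from the inequalities of Markov and Bernstein. The main saving comes from running the golfing iteration on the scaled matrix units as well as on $UV^\top$. This costs a factor of $n^2+1$ in a union bound, and it replaces the tangent space isometry, the approximate certificate criterion and the lower bound on the sampling probabilities.

\end{document}
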